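# Knowing the Endogenous–Exogenous Split Changes the Regret Exponent under Bounded Endogenous Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning on a single trajectory, without resets, when part of the state is exogenous. The exogenous process need not be Markov, stationary or mixing, and both the reward and the unknown endogenous transitions may depend on its entire history. The learner is given a bound $H$ on how much the optimal value varies with the endogenous state, a finite class $\mathcal F$ containing the endogenous kernel, and a forecaster of the exogenous process with total Kullback–Leibler error at most $K$.

When the split of the state into its two parts is known, we prove expected regret $\widetilde O(H\sqrt{LT\log|\mathcal F|}+\sqrt{HTK}+H)$. Here $L$ counts only the values of endogenous parents and actions, summed over the endogenous factors. Both square-root terms are optimal up to logarithms for large enough $T$. When the split is only known to be one of a fixed number of changes of coordinates, the optimal exponent of $T$ becomes $2/3$. The lower bound holds with two fully specified candidate models. The results are statistical, and our algorithms are not computationally efficient.

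## 1 Introduction

Regret bounds for tabular MDPs grow with the number of states (Jaksch et al., 2010). Bounds for **factored MDPs** grow with the sizes of the conditional probability tables instead (Osband & Van Roy, 2014). Many systems also contain *exogenous* factors, such as demand, prices or request streams, which no action affects. What does a learner gain from knowing which part of the state is exogenous?

Anonymous (2026) studies this question without resets, with a joint reward and unknown endogenous dynamics. For fixed tables and a fixed diameter, that paper finds that the partition removes a factor $\sqrt{|\mathcal A|}$ from the exogenous terms and leaves the rate in $T$ unchanged. Its bounds pay for every value of every exogenous parent. Outside the i.i.d. case they also pay for the diameter of the exogenous chain. Its motivating request trace, however, drifts slowly and has long memory. For such inputs one wants bounds that hold uniformly over the size and time scale of the exogenous process. We show that in this regime, knowledge of the split determines the exponent of $T$.

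With a known split, $\sqrt T$ regret is attainable even if no exogenous state ever repeats. The dependence of the dynamics on the exogenous history is paid for through $\log|\mathcal F|$, as in supervised learning. The only recovery assumption is that, in the true model, changing the endogenous state changes the optimal value by at most $H$.

With an unknown split, the same assumptions give $T^{2/3}$. Suppose a seller can attach a surcharge, and either the price before the surcharge or the price after it is set by the market. Which one is exogenous decides whether the surcharge pays. If prices move widely and slowly, finding out takes very long.

The main difficulty is the $\sqrt T$ upper bound. Cutting time into episodes of length $m$ costs $HT/m$, so $m$ must be about $\sqrt T$, and then any power of $m$ in the leading term of an episodic bound destroys the rate. Moreover, an estimated model can contain traps that the true model lacks, so its values are not controlled by $H$. We therefore follow bounded-span models that agree with the estimate locally, and we test the estimate with cheap experiments on windows of every dyadic length.

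**Contributions.** Under the assumptions of §3 we prove three results.

1. For a known split, a regret bound with no dependence on the size, diameter or mixing time of the exogenous process beyond $\log|\mathcal F|$ and $K$ (Theorem 1).
2. Lower bounds that match both of its main terms up to logarithms (Theorem 3). The endogenous term is linear in $H$, and the exogenous term grows as $\sqrt H$.
3. Upper and lower bounds of order $T^{2/3}$ for a fixed number of candidate splits (Theorems 2 and 4).

Appendix E discusses earlier work and the tools we borrow.

## 2 Preliminaries

**Notation.** State and action sets are finite. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\widetilde O$ hides logarithmic factors. Put $\ell:=\log_2(2T)$.

**Distances.** We write $\mathrm{TV}$ for total variation and $\mathrm{Hel}(p,q):=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}^2\le\mathrm{KL}/2$. For a function $\Phi$ with values in $[0,b]$, the triangle inequality in $\ell_2$ gives

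$$\big|\sqrt{\mathbb E_p\Phi}-\sqrt{\mathbb E_q\Phi}\big|\le\sqrt b\,\mathrm{Hel}(p,q).\tag{1}$$

**Windows.** For a power of two $n$, put $\lambda:=\log_2(2n)$. A *window* is a dyadic subinterval of $\{1,\dots,n\}$. There are $2n-1$ windows, and their lengths sum to $n\lambda$. A proper suffix of a window is a disjoint union of at most $\lambda$ strictly smaller windows.

## 3 Problem Setting

The state at round $t$ has an endogenous part $y_t\in\mathcal Y=\prod_{i=1}^d\mathcal Y_i$ and an exogenous part $x_t\in\mathcal X$. Both are observed, and the initial state is arbitrary. We write $z_t:=(x_1,\dots,x_t)$ for the exogenous history, whose length records the time. The reward $r(y_t,a_t,z_t)\in[0,1]$ is a known function.

Factor $i$ has a known map $c_i:\mathcal Y\times\mathcal A\to\mathcal C_i$, which returns the values of its endogenous parents and the action. We take the sets $\mathcal C_i$ disjoint, call their elements *cells*, and put $L:=\sum_i|\mathcal C_i|$. Exogenous parents are not counted in $L$, and $L$ can be exponentially smaller than $|\mathcal Y|$.

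**Definition 1** (Model). *A model $M=(f,P)$ specifies a distribution $f(\cdot\mid c,z)$ on $\mathcal Y_i$ for every cell $c\in\mathcal C_i$ and history $z$, and a distribution $P(\cdot\mid z)$ on $\mathcal X$ for every $z$. Given the past and $a_t$, the draws*

$$y_{t+1}[i]\sim f(\cdot\mid c_i(y_t,a_t),z_t)\quad(i=1,\dots,d),\qquad x_{t+1}\sim P(\cdot\mid z_t)$$

*are independent. Round $t$* visits *the $d$ pairs $(c_i(y_t,a_t),z_t)$.*

Let $V^M(y,z_t)$ be the optimal expected reward over rounds $t,\dots,T$. Let $\pi^M$ be a deterministic policy that attains it from every $(y,z)$. The regret is

$$\mathrm{Reg}_T:=V^M(y_1,z_1)-\mathbb E\sum_{t=1}^T r(y_t,a_t,z_t).$$

**Definition 2** (Endogenous span). *The endogenous span of $M$ is $\max_z\max_{y,y'}\,[V^M(y,z)-V^M(y',z)]$.*

The span never compares two exogenous histories. For example, it is at most $H$ if from any $y'$ one can catch up, in expected time $H$, with the optimal trajectory started at $y$ on the same exogenous path. In a communicating MDP of diameter $D$, the span is at most $2D$, and $\mathrm{Reg}_T$ is within $D$ of the expected average-reward regret.

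**Assumption 1.** *The learner knows $T$, an integer $H\ge1$, a finite class $\mathcal F$ of endogenous kernels, exogenous kernels $Q$ (the* forecaster*), and numbers $\zeta,K\ge0$. The true model $M=(f,P)$ satisfies:*

- *(i) its endogenous span is at most $H$;*
- *(ii) some $f^\circ\in\mathcal F$ has $\sum_i\mathrm{KL}\big(f(\cdot\mid c_i(y,a),z)\,\|\,f^\circ(\cdot\mid c_i(y,a),z)\big)\le\zeta$ for all $y,a,z$;*
- *(iii) the laws of $z_T$ under $P$ and $Q$ have $\mathrm{KL}(P\|Q)\le K$.*

We put $\Gamma:=\log|\mathcal F|+\zeta T$. If $f\in\mathcal F$, one takes $\zeta=0$. If $P$ lies in a finite class $\mathcal P$, the uniform mixture over $\mathcal P$ has $K\le\log|\mathcal P|$. No span bound is assumed for the other members of $\mathcal F$ or for the forecaster.

**Unknown split.** Here the learner observes a state in a set $\mathcal S$, and the reward is a known function of that state and the action. A *split* is a bijection $\mathcal S\to\mathcal Y\times\mathcal X$. The learner is given $k\ge2$ candidate splits, each with its own cells, class and forecaster, and common bounds $H,L,\Gamma,K$. It knows only that Definition 1 and Assumption 1 hold for at least one candidate. A split may mix coordinates, as in the exogenous subspaces of Dietterich et al. (2018).

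## 4 Algorithm

### 4.1 Overview

We group rounds into *stages* of $H$ rounds. At the start of a stage, in state $s=(y,z)$, the learner picks a *stage rule* $o$, a deterministic map from histories within the stage to actions. Stages are grouped into *epochs* of at most $n$ stages, where $n$ is a power of two. Windows refer to the $n$ stages from the start of the current epoch.

To let the last epoch finish, we set all rewards after round $T$ to zero. Transitions out of rounds $t\ge T$ are set to the same point masses in every model.

**Algorithm 1** (known split). Repeat the following epoch until round $T$ has passed.

1. Compute the estimate $\hat f$ of §4.2 and put $\widehat M:=(\hat f,Q)$.
2. With probability $1/2$, play the base policy of §4.3 for $n$ stages.
3. Otherwise draw a window $J$ with probability $|J|/(n\lambda)$. Play the base policy until $J$ begins, run the probe $p^\star$ of §4.4, and end the epoch when it stops.

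We write $\widehat{\mathbb E},\widehat{\Pr}$ for expectation and probability under $\widehat M$, and $\mathbb E,\Pr$ under $M$.

### 4.2 Estimation

Give each $f'\in\mathcal F$ a weight $q(f')$ proportional to the square root of its likelihood on the endogenous draws of all earlier epochs. At each pair $(c,z)$, consider the closed Hellinger balls centered at the rows $f'(\cdot\mid c,z)$, $f'\in\mathcal F$. Let $\hat f(\cdot\mid c,z)$ be the center of a smallest such ball whose rows have total weight more than $1/2$.

### 4.3 The Base Policy

Call a model *admissible* if its endogenous span is at most $H$. Its kernel need not lie in $\mathcal F$. The true model is admissible, while $\widehat M$ need not be.

Let $N=(f',P')$ be admissible. For a stage with total reward $R$ and final state $s'$, define the *stage regret*

$$\rho^N(s,o):=V^N(s)-\mathbb E^N[R+V^N(s')\mid s,o].$$

Let $e^N(c,z):=\mathrm{TV}(f'(\cdot\mid c,z),\hat f(\cdot\mid c,z))$. Let $\theta^N(z)$ be the total variation between the laws of the next $H$ exogenous states under $P'$ and $Q$. A stage that starts at history $z$ has *stage error*

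$$\varepsilon^N:=\min\Big\{1,\ \theta^N(z)+\sum_{v\text{ visited in the stage}}e^N(v)\Big\}.$$

A *probe* on a window $J$ is a randomized strategy that starts when $J$ begins. At each stage boundary it either stops or picks a stage rule, and it stops by the end of $J$. The *exposure* of $N$ at $(J,s)$ is

$$\alpha^N(J,s):=\max\Big\{\widehat{\Pr}\Big(\sum\varepsilon^N\ge1\Big):\ \text{probes on $J$ from $s$ with }\widehat{\mathbb E}\sum\rho^N\le34H\Big\},\tag{2}$$

where the sums run over the stages played.

Put $\eta:=1/(8\lambda)$. Along a trajectory, $N$ is *exposed* at a window $J'$ if $\alpha^N(J',s')>\eta$, where $s'$ is the state at the start of $J'$. We call $N$ *stable* at $(J,s)$ if, when $\pi^N$ is followed from $s$ in $\widehat M$, with probability at least $1-\eta$ it is exposed at no window $J'\subseteq J$.

The base policy is $\mathrm{Play}(\{1,\dots,n\})$, with all ties broken in a fixed way. The procedure $\mathrm{Play}(J)$ has two cases.

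- **Some admissible $N$ is stable at $J$ and the current state.** Follow $\pi^N$ until $J$ ends or until a window $J'\subseteq J$ begins at which $N$ is exposed. We call these stages a *run*. If the run ends early, partition the rest of $J$ into at most $\lambda$ windows and call Play on them in order.
- **No admissible model is stable.** Call Play on the two halves of $J$, or play an arbitrary stage if $|J|=1$.

A stable model is not exposed at the first boundary of $J$, so the recursion terminates.

### 4.4 The Probe

Fix a window $J$ and the history $\omega$ of the base policy up to its start. While a probe runs, it can simulate a continuation of the base policy, using the observed exogenous path and independent draws from $\hat f$. It may use this simulation in its decisions. We call the probe *cheap* if

$$\widehat{\mathbb E}\sum\big(R^{\rm base}-R^{\rm probe}\big)\le51H,\tag{3}$$

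where the sum runs until the probe stops. Probes are mixtures of finitely many deterministic ones, so the cheap probes form a nonempty compact convex set.

For a history $z_t$ at a round of $J$, let $w_p(c,z_t)$ be the probability that probe $p$ visits $(c,z_t)$, when the exogenous path is fixed to $z_t$ and the endogenous draws follow $\hat f$. This is linear in $p$. We choose

$$p^\star\in\arg\max_{p\text{ cheap}}\ \sum_{t}\sum_{z_t}Q(z_t\mid\omega)\sum_c\log w_p(c,z_t).\tag{4}$$

Here $t$ ranges over the rounds of $J$. We omit the pairs that no cheap probe visits with positive probability under $\widehat M$.

### 4.5 Unknown Split

**Algorithm 2.** Keep one estimator per candidate, and cut time into blocks of $m=nH$ rounds. In each block, do one of the following.

1. With probability $\gamma$, *train*. Pick a candidate uniformly, run one epoch of Algorithm 1 for it, and update its estimator on that epoch. Act arbitrarily in the rest of the block.
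2. Otherwise let the bandit algorithm Exp3 pick a candidate. Play its base policy, and give Exp3 the reward of the block divided by $m$.

A wrong candidate whose weights have all vanished uses an arbitrary estimate.

## 5 Regret Analysis

Condition on the past at the start of an epoch. Define

$$Z:=\sum_{v\text{ visited in the epoch}}\mathrm{Hel}^2\big(f(\cdot\mid v),\hat f(\cdot\mid v)\big),\qquad I:=\mathbb E\min\{1,Z\}.$$

Let $\kappa$ be the divergence $\mathrm{KL}(P\|Q)$ on the next $nH$ exogenous states.

**Proposition 1** (One epoch). *Suppose the true model $M$ is admissible. For every $\hat f$ and $Q$, an epoch of Algorithm 1 satisfies*

$$\mathbb E\sum\rho^M\lesssim H\Psi,\qquad\Psi:=1+\lambda^5nHL\,I+\lambda^4n\kappa.$$

*The same bound, with the same $I$, holds for $n$ stages of the base policy.*

So an epoch loses more than $O(H)$ only by meeting errors of the estimate or of the forecaster. The price of those errors is linear in the epoch length, up to logarithms, and this is what gives $\sqrt T$.

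**Theorem 1** (Known split). *Under Assumption 1, Algorithm 1 with a suitable $n$ satisfies*

$$\mathrm{Reg}_T\lesssim\ell^{5/2}\big(H\sqrt{LT\Gamma}+\sqrt{HTK}\big)+H.$$

**Theorem 2** (Unknown split). *With $k\ge2$ candidate splits, one of which satisfies Assumption 1, Algorithm 2 with suitable $n$ and $\gamma$ satisfies*

$$\mathrm{Reg}_T\lesssim\big(kH(\log k+\ell^5HL\Gamma)\big)^{1/3}\,T^{2/3}+\ell^2\sqrt{HTK}.$$

For example, let the endogenous kernel be a network of known architecture that reads the whole exogenous history and has $p$ parameters of $b$ bits. Then $\Gamma\le pb$.

As a second example, take the model of Anonymous (2026) with $d_{\rm exo}$ exogenous factors and alphabets of size at most $W$. Let each factor have at most $m_0$ exogenous parents, now *unknown*. Round every row up to multiples of $1/G$ and renormalize, with $G=W(d+d_{\rm exo})T$. This costs at most $W/G$ in divergence per row and leaves at most $(G+1)^W$ possible rows. Enumerating parent sets and rounded rows gives $\mathcal F$ and a mixture $Q$ for which

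$$\mathrm{Reg}_T=\widetilde O\big(HL\sqrt{W^{m_0+1}T}+\sqrt{Hd_{\rm exo}W^{m_0+1}T}\big).$$

The exogenous chain need not communicate, and the number of candidate parent sets enters only through a logarithm. When the scopes are known and the diameter is small, tabular bounds can be better by a factor up to $\sqrt L$.

## 6 Lower Bound

**Theorem 3** (Known split). *Fix integers $H,u\ge1$.*

*(a) Let $1\le b\le H$, $|\mathcal A|\ge2$, $L=(2^b+2)|\mathcal A|$ and $T\ge3H^2Lu$. There is a family satisfying Assumption 1 with $L$ cells, $\zeta=K=0$ and $\log|\mathcal F|\le u\log(HL)$, on which every learner has worst-case regret at least $H\sqrt{LTu}/160$.*

*(b) Let $T\ge2Hu$. There is a family satisfying Assumption 1 with $L=4$, $\Gamma=0$ and $K=u\log2$, on which every learner has worst-case regret at least $\sqrt{HTu}/32$.*

**Theorem 4** (Unknown split). *For every integer $H\ge1$ and $T\ge64H$, there are two stationary MDPs with the same states, actions and reward, and with the following properties. Each satisfies Assumption 1 for its own split, with $L=4$ and $\Gamma=K=0$. Every learner has regret at least $H^{1/3}T^{2/3}/84$ on one of them.*

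A learner told the split has zero regret on this pair. For $k=2$ and $\Gamma=K=0$, Theorems 2 and 4 agree up to a constant.

**Remark 1** (Exogeneity is needed). Suppose the action may enter $x$, even through a known kernel. Let $x\in\{0,1\}^b$ hold the last $b$ actions. Let $y\in\{0,1\}$ start at $0$ and switch to $1$ forever once $x$ equals a hidden string, and let $r=y$. Then $L=2$, $\log|\mathcal F|=b\log2$, and the value varies by at most $b+1$ over all states. For a uniform string, $\Pr(y_t=1)\le(t-1)/2^b$. The regret is therefore at least $\frac12\min\{T,2^b\}-b-1$.

## 7 Conclusion

Under a bounded endogenous span and uniformly over exogenous processes, the regret exponent is $1/2$ with a known split and $2/3$ with a fixed number of candidate splits. Three questions remain open:

- Can Theorem 1 be attained with a planning oracle?
- Can the dependence on $k$ in Theorem 2 be made logarithmic?
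- Does the exponent $2/3$ persist when the candidates are partitions of one list of conditionally independent factors? Our lower bound uses a change of coordinates.

## A Auxiliary Lemmas

### A.1 Hellinger distance between trajectories

**Lemma 1.** *Let $\mu,\nu$ be laws of a finite sequence of draws, given by conditional distributions at every prefix. Let $Z$ be the sum, along the realized sequence, of the squared Hellinger distances between the two conditionals. Then*

$$\tfrac13\,\mathbb E_\mu\min\{1,Z\}\le\mathrm{Hel}^2(\mu,\nu)\le160\,\mathbb E_\mu\min\{1,Z\}.$$

*Proof.* For two conditionals $p,q$ we have $\sum\sqrt{pq}=1-\mathrm{Hel}^2(p,q)/2\le e^{-\mathrm{Hel}^2(p,q)/2}$. Summing out the draws from last to first gives $\sum\sqrt{\mu\nu}\,e^{Z/2}\le1$. Since $e^{Z/2}\ge1+Z/2$, it follows that $\sum\sqrt{\mu\nu}\,Z\le\mathrm{Hel}^2(\mu,\nu)$. The left inequality now follows from $\mu\le2\sqrt{\mu\nu}+(\sqrt\mu-\sqrt\nu)^2$.

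For the right inequality, consider the process whose conditionals are $(p+q)/2$. We have

$$\mathrm{KL}\big(p\,\big\|\,\tfrac{p+q}2\big)\le\sum\frac{(p-q)^2}{2(p+q)}\le\mathrm{Hel}^2(p,q).$$

The chain rule and the triangle inequality through this process give, for any two laws,

$$\mathrm{Hel}(\mu,\nu)\le\sqrt{\mathbb E_\mu Z}+\sqrt{\mathbb E_\nu Z}.\tag{5}$$

Put $\Phi:=\min\{1/4,Z\}$ and $a:=\mathbb E_\mu\Phi$. Let $\nu'$ use the conditional of $\nu$ while the running sum, including the current draw, is at most $1/4$, and that of $\mu$ afterwards. By (5) for the pair $\mu,\nu'$, and then by (1),

$$\mathrm{Hel}(\mu,\nu')\le\sqrt a+\sqrt{\mathbb E_{\nu'}\Phi}\le2\sqrt a+\tfrac12\mathrm{Hel}(\mu,\nu').$$

Hence $\mathrm{Hel}(\mu,\nu')\le4\sqrt a$, and $\mathbb E_{\nu'}\Phi\le9a$ by (1). The laws $\nu$ and $\nu'$ agree on sequences with $Z\le1/4$, so $\mathrm{Hel}^2(\nu,\nu')\le2\nu'(Z>1/4)\le72a$. Finally, $(4+\sqrt{72})^2\le160$. □

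### A.2 Change of model

**Lemma 2.** *Consider any strategy that runs for at most $n$ stages from the start of an epoch, with $Z$ summed over its visits. Let $\Phi\in[0,b]$ be a function of its trajectory. Each of $\mathbb E\Phi$ and $\widehat{\mathbb E}\Phi$ is at most twice the other plus $2b\,(320\,\mathbb E\min\{1,Z\}+2\kappa)$.*

*Proof.* The laws under $(f,P)$ and $(\hat f,P)$ differ only in the real endogenous draws, so Lemma 1 applies to them with this $Z$. The laws under $(\hat f,P)$ and $(\hat f,Q)$ arise from the exogenous path through the same kernel, so their squared distance is at most $\kappa$. Apply the triangle inequality and (1). □

### A.3 Total estimation error

**Lemma 3.** *Under Assumption 1(ii), $\mathbb E\sum I\le108\,\Gamma$, where the sum runs over the epochs on which the estimator is updated.*

*Proof.* Let $U$ be the average over $f'\in\mathcal F$ of the square root of the likelihood ratio of $f'$ to $f$ on the data so far. An epoch multiplies $U$ by the $q$-average of these square roots on that epoch. Let $\Delta_{f'}$ be the Hellinger distance between the laws of the epoch under $(f,P)$ and $(f',P)$. By Jensen's inequality, the conditional expected increment of $\log U$ is at most $-\frac12\sum_{f'}q(f')\Delta_{f'}^2$.

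Initially $U=1$. At the end, the term $f^\circ$ alone gives $\mathbb E\log U\ge-\log|\mathcal F|-\zeta T/2$. Define $Z_{f'}$ like $Z$, with $f'$ in place of $\hat f$. Lemma 1 then gives

$$\mathbb E\sum_{\rm epochs}\sum_{f'}q(f')\min\{1,Z_{f'}\}\le6\Gamma.\tag{6}$$

Fix a pair $v=(c,z)$. Let $\varrho$ be the smallest radius at which the ball around $f(\cdot\mid v)$ has weight more than $1/2$. Any row in that ball is the center of a ball of radius $2\varrho$ with weight more than $1/2$. So the ball chosen in §4.2 has radius at most $2\varrho$. It meets the first ball, so $\hat f(\cdot\mid v)$ is within $3\varrho$ of the true row.

By minimality, the rows at distance at least $\varrho$ from the true row have weight at least $1/2$. Hence the set $G_v$ of kernels whose squared error at $v$ is at least one ninth that of $\hat f$ has $q(G_v)\ge1/2$.

Now fix a trajectory. Choose numbers $a_v\ge0$, each at most the corresponding term of $Z$, with sum $\min\{1,Z\}$. Then

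$$\min\{1,Z_{f'}\}\ge\tfrac19\sum_va_v\mathbb 1\{f'\in G_v\}.$$

The $q$-average of the right side is at least $\min\{1,Z\}/18$. Combine this with (6). □

## B Proof of Theorem 1 (Known Split)

In §B.1–§B.4 we fix an epoch and condition on its past. Along a trajectory of the base policy, call a window $J$ *bad* if $\alpha^M(J,s)\ge\eta^2$, where $M$ is the true model and $s$ is the state at the start of $J$. Let $B$ be the number of bad windows. We show that the base policy loses $O(H)$ per bad window (§B.2), and that each bad window contributes to $I$ or to $\kappa$ (§B.3).

### B.1 Comparing two trajectories

Two trajectories in $\widehat M$ are *coupled* if they start from the same state, share the exogenous path, have independent endogenous draws, and stop at the same stage boundary. Their stage rules and the stopping decision may depend on the joint past. Either trajectory is then a probe, since the other can be simulated.

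**Lemma 4.** *Let $N$ be admissible. Then $0\le\rho^N\le2H$, and $\rho^N=0$ on stages that follow $\pi^N$. For coupled trajectories $1$ and $2$,*

$$\Big|\widehat{\mathbb E}\sum(\rho_1^N-\rho_2^N)-\widehat{\mathbb E}\sum(R_2-R_1)\Big|\le H+4H\,\widehat{\mathbb E}\sum(\varepsilon_1^N+\varepsilon_2^N).\tag{7}$$

*Proof.* Write $N=(f',P')$. Put $\phi(z):=\min_yV^N(y,z)$ and $h:=V^N-\phi\in[0,H]$. Let $g(z):=\phi(z)-\mathbb E^N[\phi(z')\mid z]$, where $z'$ is the history one stage later. By exogeneity, $g$ depends on neither $y$ nor the stage rule, and

$$\rho^N(s,o)=g(z)+h(s)-\mathbb E^N[R+h(s')\mid s,o].\tag{8}$$

The Bellman equation gives $\rho^N\ge0$, with equality for $\pi^N$. Since $R+h(s')\in[0,2H]$, it follows that $\rho^N\le2H$.

We claim that, given $(s,o)$, the laws of a stage under $N$ and $\widehat M$ are within $2\widehat{\mathbb E}\varepsilon^N$ in total variation. Replacing $P'$ by $Q$ costs at most $\theta^N$. Next couple $f'$ and $\hat f$ maximally, draw by draw, until they first disagree. Along the trajectory of $\widehat M$, track $\theta^N$ plus the errors $e^N$ up to and including the current draw.

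- A first disagreement while this sum is at most $1$ has probability at most $\widehat{\mathbb E}\varepsilon^N-\theta^N$.
- A later one requires $\varepsilon^N=1$, which has probability at most $\widehat{\mathbb E}\varepsilon^N$.

This proves the claim. So replacing $\mathbb E^N$ by $\widehat{\mathbb E}$ in the last term of (8) changes it by at most $4H\,\widehat{\mathbb E}[\varepsilon^N\mid s,o]$.

Sum over the stages of each trajectory and subtract. The terms $g$ cancel. The terms $h$ telescope, with equal initial values and with final values at most $H$ apart. □

**Lemma 5.** *Let $N,N'$ be admissible. From state $s$ on window $J$, couple a trajectory of $\pi^N$ with one of $\pi^{N'}$. Raise an* alarm *when $\sum\varepsilon^N$ or $\sum\varepsilon^{N'}$ reaches $1$ on either trajectory. Stop at the alarm, at the end of $J$, or at any earlier boundary chosen from the past.*

*Then $\widehat{\mathbb E}\sum\rho^N$ and $\widehat{\mathbb E}\sum\rho^{N'}$ are at most $34H$ on both trajectories, and the alarm has probability at most $2\alpha^N(J,s)+2\alpha^{N'}(J,s)$.*

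*Proof.* Each of the four error sums is at most $2$. Let trajectory $1$ follow $\pi^N$, so that $\rho_1^N=\rho_2^{N'}=0$. By (7),

$$\widehat{\mathbb E}\sum\rho_2^N\le\widehat{\mathbb E}\sum(R_1-R_2)+17H,\qquad\widehat{\mathbb E}\sum\rho_1^{N'}\le\widehat{\mathbb E}\sum(R_2-R_1)+17H.$$

Adding these proves the first claim, since both left sides are nonnegative. Both trajectories are therefore feasible in (2) for both models. A union bound over the four sums proves the second claim. □

### B.2 Regret of the base policy

**Lemma 6.** *The base policy satisfies $\widehat{\mathbb E}\sum\rho^M\le410H(1+\widehat{\mathbb E}B)$.*

*Proof.* **Counting calls.** Suppose $M$ is not stable at $(J,s)$. Follow $\pi^M$ until $M$ is first exposed at a window inside $J$, which happens with probability more than $\eta$. Then run a probe attaining that exposure. The combined probe is feasible in (2), and its error sum reaches $1$ with probability at least $\eta^2$. So every call of Play that finds no stable model is at a bad window.

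Each window is called at most once. A call without a stable model has at most two children. A call with one has children with conditional probability at most $\eta$, and then at most $\lambda$ of them. The number $C$ of calls thus satisfies $\widehat{\mathbb E}C\le1+2\widehat{\mathbb E}B+\lambda\eta\,\widehat{\mathbb E}C$, so

$$\widehat{\mathbb E}C\le2+4\widehat{\mathbb E}B.$$

**Covering the runs.** Consider the run of a model $N$ in a call $\mathrm{Play}(J)$. We cover its stages by recursive *audits*, which exist only in the analysis. The first audit is on $J$. An audit on $J'\subseteq J$ takes place only if the first stage of $J'$ belongs to the run. It has two cases.

- *$J'$ is bad.* Audit its two halves, or charge $2H$ if $|J'|=1$.
- *$J'$ is not bad.* Then $\alpha^M<\eta^2$ at $J'$. Also $\alpha^N\le\eta$ there, because the run has not ended. Couple a simulated trajectory of $\pi^M$ to the run as in Lemma 5, stopping also when the run ends. The stages so covered have expected regret at most $34H$, and the alarm has probability at most $4\eta$. After an alarm, audit the at most $\lambda$ windows that partition the rest of $J'$.

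By induction on the window length, every stage of the run is covered. No window is audited twice, because its first stage belongs to at most one run, and the audits of a run form a tree in which children are disjoint and strictly smaller.

The total number $A$ of audits therefore satisfies $\widehat{\mathbb E}A\le\widehat{\mathbb E}C+2\widehat{\mathbb E}B+4\eta\lambda\,\widehat{\mathbb E}A$. Since $4\eta\lambda=1/2$, we get $\widehat{\mathbb E}A\le4+12\widehat{\mathbb E}B$.

A stage outside all runs is a bad window of length one. The total expected regret is thus at most $34H\,\widehat{\mathbb E}A+2H\,\widehat{\mathbb E}B$. □

### B.3 Bad windows are detected

Let $\kappa_J$ be the divergence $\mathrm{KL}(P\|Q)$ on the $|J|H$ exogenous states drawn during $J$, given the history at its start.

**Lemma 7.** *Suppose $J$ is bad at history $\omega$ and $|J|\kappa_J\le\eta^4/72$. Let $Z^\star$ be the part of $Z$ collected by $p^\star$. Then*

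$$\mathbb E[\min\{1,Z^\star\}\mid J,\omega]\gtrsim\frac{\eta^4}{|J|HL}.$$

*Proof.* Put $\beta:=\eta^2/2$ and $\Lambda:=|J|HL$. We drop the superscript $M$.

**Step 1: some cheap probe meets errors.** Take a probe attaining $\alpha^M(J,s)$. Couple it to the simulated base policy, and stop it also when $\sum\varepsilon$ reaches $1$ on either trajectory. By (7) and $\rho\ge0$, the left side of (3) is at most $34H+17H$, so this probe is cheap.

With probability at least $\eta^2$, one of the two sums reaches $1$. Continuing the base policy through all of $J$ is also a cheap probe, since the left side of (3) is then zero. So one of these two cheap probes, call it $p$, has $\widehat{\Pr}(\sum\varepsilon\ge1)\ge\beta$.

**Step 2: $p^\star$ covers $p$.** Let $S:=\sum_v1/w_{p^\star}(v)$, summed over the pairs visited by $p$. The derivative of (4) at $p^\star$ in the direction of $p$ is nonpositive. Hence

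$$\widehat{\mathbb E}S=\sum_{t,z_t,c}Q(z_t\mid\omega)\frac{w_p(c,z_t)}{w_{p^\star}(c,z_t)}\le\Lambda.\tag{9}$$

**Step 3: the errors are endogenous.** Let $\nu$ be the measure $\min\{P,Q\}$ on the exogenous paths of $J$, restricted to paths on which $\sum\theta\le1/2$ over all stages of $J$. Pinsker's inequality, the chain rule and Cauchy–Schwarz give $\mathbb E\sum\theta\le\sqrt{|J|\kappa_J/2}$. With Markov's inequality, the mass missing from $\nu$ is at most

$$\sqrt{\kappa_J/2}+2\sqrt{|J|\kappa_J/2}\le\beta/2.$$

Run $p$ with the exogenous path weighted by $\nu$ and the endogenous draws from $\hat f$. Since $\nu\le Q$, the event $\mathcal E:=\{\sum_{v\text{ visited}}e(v)\ge1/2\}$ has mass at least $\beta/2$. By (9), $S$ has integral at most $\Lambda$.

**Step 4: $p^\star$ meets the same errors.** Fix a trajectory in $\mathcal E$, with exogenous path $z$. On its visited pairs choose $a_v\in[0,e(v)]$ with $\sum a_v=1/2$. Since $\mathrm{TV}\le\mathrm{Hel}$ and $\sum a_v^2\le1$, every trajectory of $p^\star$ on the path $z$ satisfies

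$$\min\{1,Z^\star\}\ge\sum_va_v^2\,\mathbb 1\{p^\star\text{ visits }v\}.$$

Let $\iota(z)$ be the expectation of the left side on the path $z$, with draws from $\hat f$. By Cauchy–Schwarz,

$$\iota(z)\ge\sum_va_v^2\,w_{p^\star}(v)\ge\frac1{4S}.$$

Using $\nu\le P$ and Cauchy–Schwarz again, with integrals taken in the measure of Step 3,

$$\mathbb E_{z\sim P}\,\iota(z)\ge\int\frac{\mathbb 1_{\mathcal E}}{4S}\ge\frac{(\int\mathbb 1_{\mathcal E})^2}{4\int S}\ge\frac{\eta^4}{64\Lambda}.$$

The left side is the mean of $\min\{1,Z^\star\}$ under $(\hat f,P)$. By (1) and Lemma 1, it is at most $322$ times the mean under $(f,P)$. □

### B.4 Proof of Proposition 1

**The number of bad windows.** Window $J$ is probed with probability $|J|/(2n\lambda)$, and the history before it then has the law of the base policy. The factor $|J|$ cancels against Lemma 7, so

$$\mathbb E\,\#\{J\text{ bad}:|J|\kappa_J\le\eta^4/72\}\lesssim\lambda\eta^{-4}nHL\,I.$$

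By the chain rule, $\mathbb E\kappa_J$ sums to $\kappa$ over the windows of each fixed length. The distinct lengths sum to less than $2n$. Markov's inequality gives

$$\mathbb E\,\#\{J:|J|\kappa_J>\eta^4/72\}\le144\,\eta^{-4}n\kappa.$$

Hence $\mathbb EB\lesssim\Psi$.

**The base policy.** It is played in full with probability $1/2$, so under it $\mathbb E\min\{1,Z\}\le2I$. Lemma 2 with $B\le2n$ gives $\widehat{\mathbb E}B\lesssim\Psi$. Lemma 6 then gives $\widehat{\mathbb E}\sum\rho^M\lesssim H\Psi$. Lemma 2 with $\sum\rho^M\le2Hn$ gives the same bound under $\mathbb E$.

**The errors on the path.** A trajectory of at most $n$ stages visits at most $nHd\le nHL$ pairs. By Cauchy–Schwarz,

$$\sum\varepsilon^M\le\sum\theta^M+\min\{n,\sqrt{nHLZ}\}\le\sum\theta^M+1+nHL\min\{1,Z\}.$$

Also $\mathbb E\sum\theta^M\le\sqrt{n\kappa/2}\le1+n\kappa$. Since $\sum\varepsilon^M\le n$, Lemma 2 gives

$$\widehat{\mathbb E}\sum\varepsilon^M\lesssim\Psi,\tag{10}$$

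both for the base policy and for the actual epoch.

**The epoch.** By (7) and (3), the probe satisfies

$$\widehat{\mathbb E}\sum\rho^M_{\rm probe}\le\widehat{\mathbb E}\sum\rho^M_{\rm base}+52H+4H\,\widehat{\mathbb E}\sum(\varepsilon^M_{\rm probe}+\varepsilon^M_{\rm base}).$$

Under $\widehat M$, the stages before $J$ followed by the simulated continuation form an initial segment of a base trajectory. All summands are nonnegative. The bound for the base policy and (10) therefore give $\widehat{\mathbb E}\sum\rho^M\lesssim H\Psi$ for the whole epoch. Lemma 2 transfers this to $\mathbb E$. □

### B.5 Assembling Theorem 1

The stage regrets telescope, so $\mathrm{Reg}_T=\mathbb E\sum_{\rm stages}\rho^M$.

Condition on the entire exogenous path. Each epoch still lasts a full $n$ stages with probability at least $1/2$, given the past. So in expectation at most two epochs begin in any $n$ consecutive stages. The expected number of epochs is then at most $2(T/(nH)+1)$. Also, each one-step divergence $\mathrm{KL}(P(\cdot\mid z_t)\|Q(\cdot\mid z_t))$ is counted in the $\kappa$ of at most two epochs in expectation, so $\mathbb E\sum\kappa\le2K$.

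Put $G:=H^2L\Gamma+HK$. For $n\le T$, Proposition 1 and Lemma 3 give

$$\mathrm{Reg}_T\lesssim H+T/n+\ell^5nG.$$

If $T<\ell^5G$, the theorem follows from $\mathrm{Reg}_T\le T$. Otherwise take $n$ to be the largest power of two not exceeding $\min\{T,\sqrt{T/(\ell^5G)}\}$. □

## C Proof of Theorem 2 (Unknown Split)

We use the following guarantee (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Over at most $N$ plays with $k$ arms and adaptively chosen rewards in $[0,1]$, the expected total reward of Exp3 is at least that of any fixed arm minus $\sqrt{2Nk\log k}$. The fixed arm is evaluated on the same realized past.

Let $H\le m\le T$, so there are at most $2T/m$ blocks. We measure regret in the coordinates of a correct candidate.

Consider two strategies for one block from the same state. By exogeneity and the span bound, the expectations of $V^M$ at the end of the block differ by at most $H$. So the difference of their expected regrets is within $H$ of the reversed difference of their expected rewards. This has two consequences.

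- A training block has expected regret at most $m+H\le2m$.
- Over the other blocks, the regret exceeds that of the correct candidate's base policy, started from the same states, by $O(\sqrt{mTk\log k}+HT/m)$.

For block $b$, let $I_b$ and $\kappa_b$ be the quantities of §5 for the epoch that the correct candidate would run if it were trained there. Both are determined at the start of the block. That candidate is trained with probability $\gamma/k$, independently of the past, so Lemma 3 gives $\mathbb E\sum_bI_b\le108k\Gamma/\gamma$. The chain rule gives $\mathbb E\sum_b\kappa_b\le K$. By Proposition 1 for the base policy,

$$\mathrm{Reg}_T\lesssim\frac{HT}m+\gamma T+\sqrt{mTk\log k}+\frac{\ell^5mHLk\Gamma}\gamma+\ell^4mK.$$

Take $\gamma^2=\ell^5mHLk\Gamma/T$. If $\Gamma=0$, then $I_b=0$ and no training is needed. With $U:=k(\log k+\ell^5HL\Gamma)$, the bound becomes

$$\mathrm{Reg}_T\lesssim HT/m+\sqrt{mTU}+\ell^4mK.$$

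If $T<HU$ or $T<\ell^4HK$, the theorem follows from $\mathrm{Reg}_T\le T$. Otherwise choose the largest $m=nH$, with $n$ a power of two, that does not exceed $\min\{(H^2T/U)^{1/3},\sqrt{HT/(\ell^4K)}\}$. Then $H\le m\le T$ and $\gamma\le1$, and substitution proves the claim. □

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

**Part (a).** The exogenous state is a deterministic clock. There is one endogenous factor, with values in $\{0,1\}^b\cup\{\text{good},\text{bad}\}$, and the actions are $0,\dots,|\mathcal A|-1$. Time is cut into periods of $3H$ rounds, each beginning at $y=0^b$.

- In round $j\le b$, the parity of the action overwrites bit $j$. The rest of the first $H$ rounds are idle.
- In the next $H$ rounds, action $0$ waits. Any other action at $y\in\{0,1\}^b$ *tests* the triple (round within the period, $y$, action). A test leads to good with probability $1/2+\delta$ for one hidden triple and $1/2$ for the others, and otherwise to bad. These two states persist until the period ends.
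- In the last $H$ rounds, the reward is $\mathbb 1\{y=\text{good}\}$. All other rewards are zero.

The span is at most $H$. The number of triples is $a=2^bH(|\mathcal A|-1)$, so $\max\{2,HL/4\}\le a\le HL$.

Form $u$ segments of $N=\lfloor T/(3Hu)\rfloor\ge a$ periods, each with its own uniformly random hidden triple, and give the leftover rounds zero reward. Then $|\mathcal F|=a^u$. Put $\delta:=\frac18\sqrt{a/N}$.

Fix a segment and the triples of the other segments. Let $N_j$ count the tests of triple $j$ in this segment, so $\sum_jN_j\le N$. Let $\mathbb E_j$ refer to hidden triple $j$, and $\mathbb E_0$ to a model with no hidden triple in this segment. The divergence from the latter law to the former is at most $4\delta^2\mathbb E_0N_j$. Pinsker's and Jensen's inequalities give

$$\frac1a\sum_j\mathbb E_jN_j\le\frac Na+N\sqrt{2\delta^2N/a}\le\frac{3N}4.$$

A period that does not test the hidden triple loses at least $H\delta$. Using $N\ge T/(6Hu)$, the average regret is at least

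$$uH\delta N/4=uH\sqrt{aN}/32\ge H\sqrt{LTu}/160.$$

**Part (b).** Periods have $H+1$ rounds. The first transition stores the action in $y\in\{0,1\}$ and draws an exogenous coin. Each of the next $H$ rounds pays $\mathbb 1\{y=\text{coin}\}$. The span is at most $H$.

Form $u$ segments of $N=\lfloor T/((H+1)u)\rfloor\ge T/(4Hu)$ periods. In each segment the coin has mean $1/2\pm\delta$, with a uniformly random sign and $\delta=1/(8\sqrt N)$. The uniform mixture over sign vectors has $K\le u\log2$.

The two laws of a segment have divergence at most $16\delta^2N=1/4$, hence total variation below $1/2$. So each bet takes the less likely side with average probability at least $1/4$, and then loses $2\delta H$. The average regret is at least $uN\delta H/2\ge\sqrt{HTu}/32$. □

### D.2 Proof of Theorem 4

**The instances.** Put $N:=\lceil6(T/H)^{1/3}\rceil$ and $m:=HN$. The state is $(\tau,w,y)\in\mathbb Z_m\times\mathbb Z_{2N}\times\{0,1\}$, started at $(0,0,0)$, and the actions are $0$ and $1$. The clock $\tau$ advances by one in each round. The reward is the distance from $w+y/2$ to $0$ on the circle of circumference $2N$, divided by $N$.

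In model $\sigma\in\{0,1\}$, the exogenous part is $(\tau,\xi)$ with $\xi:=w+\sigma y \bmod 2N$, and the endogenous part is $y$. When $\tau=0$, the action is stored in $y$, and $\xi$ is redrawn from

$$\mu(j):=\tfrac2N\sin^2(\pi j/N),\qquad j=1,\dots,N-1.$$

At all other times $\xi$ and $y$ stay fixed.

Each model satisfies Definition 1 for its own split, with four cells and fully known kernels. At fixed $\xi$, changing $y$ changes the reward by at most $1/(2N)$ per round, and $y$ is overwritten within $m$ rounds. So the endogenous span is at most $H/2$.

**The optimal actions differ.** Storing action $a$ earns $H\big(\xi+a(\tfrac12-\sigma)\big)$ over the next $m$ rounds and affects nothing later. Thus $a=1$ is optimal in model $0$, and $a=0$ is optimal in model $1$. A wrong choice loses $H/2$.

The number of choices followed by a full period is $n_0=\lfloor(T-1)/m\rfloor$. Since $N\le7(T/H)^{1/3}$ and $T\ge64H$, we have $T\ge2m$. Hence $T/(2m)\le n_0\le T/m$.

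**The models are hard to distinguish.** After $a=0$, the observed $w$ has law $\mu$ in both models. After $a=1$, it has law $\mu$ in one and a unit shift of $\mu$ in the other. The squared Hellinger distance between these laws is

$$\frac2N\sum_{j=0}^{N-1}\Big(\sin\frac{\pi(j+1)}N-\sin\frac{\pi j}N\Big)^2\le\frac{2\pi^2}{N^2}.$$

So each draw has conditional affinity $\sum\sqrt{pq}\ge1-\pi^2/N^2$, whatever the learner does. Over $n_0$ draws, the affinity of the two laws is at least $1-\pi^2n_0/N^2$. Therefore

$$\mathrm{TV}^2\le\mathrm{Hel}^2\le\frac{2\pi^2n_0}{N^2}\le\frac{2\pi^2}{216}<\frac19.$$

Averaged over the two models, each choice is wrong with probability at least $(1-\mathrm{TV})/2\ge1/3$. The average regret is at least

$$\frac{n_0H}6\ge\frac T{12N}\ge\frac{H^{1/3}T^{2/3}}{84}.\qquad\square$$

## E Related Work in Detail

**Factored MDPs.** The non-episodic bounds of Xu & Tewari (2020) and Rosenberg & Mansour (2021) depend on a diameter or span of the whole state, and on tables that include the exogenous parents. The closest work is Anonymous (2026), whose question and setting we extend. It replaces the diameter by its endogenous part for i.i.d. inputs and asks what is possible for Markov inputs. Theorem 1 needs no forgetting time of the exogenous process. Its parameter is the endogenous span, and we do not claim the same bound in terms of that paper's endogenous diameter. The algorithms of these papers are oracle-efficient, and ours are not.

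**MDPs with exogenous information.** Dietterich et al. (2018) and Efroni et al. (2022) discover the split under restrictions on the reward. Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) allow a joint reward, in episodic problems with known endogenous dynamics. Pla et al. (2026) allow unknown dynamics and obtain bounds free of the number of contexts, for i.i.d. contexts and with sampling oracles. We know of no earlier bound like Theorem 1 on a single trajectory, and no earlier separation like Theorem 4.

**General model classes.** Foster et al. (2021) and Levy et al. (2023) reduce episodic contextual MDPs, with one context per episode, to online estimation. Xie et al. (2023) observe that exogenous noise does not increase coverability in the episodic setting. He et al. (2024) treat average reward through an eluder-type coefficient and the bias span over the whole state. Theorem 1 needs neither quantity.

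**Borrowed tools.** Several ingredients come from earlier work.

- Tempered likelihood weights with a Hellinger guarantee are used by Chen et al. (2022).
- The smallest-ball rule is the metric median discussed by Hsu & Sabato (2016).
- Lemma 1 is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024).
- The objective (4) is a log-barrier design on occupancies, as in Levy et al. (2023).
- Random tests at dyadic time scales appear in nonstationary learning (Wei & Luo, 2021).
- Theorem 3(a) combines the waiting construction of Domingues et al. (2021) with the many-contexts argument of Agarwal et al. (2012). The bet in Theorem 3(b) follows Anonymous (2026).
- Running Exp3 on blocks follows Arora et al. (2012).

Dekel et al. (2014) obtain the exponent $2/3$ from switching costs against an adversarial loss sequence. In Theorem 4 it arises between two known stochastic models.
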